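# An internal model principle for bilinear systems, with application to periodic operation of a counter-current heat exchanger

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many states a locally Lipschitz regulator needs to make a single-input single-output bilinear system of order $n$ track a periodic reference exactly, despite small perturbations of its matrices. The reference is any nonconstant trigonometric polynomial. The steady state is assumed to be connected to an equilibrium through non-resonant steady states, as happens at small amplitude around a non-resonant equilibrium. For relative degree one, $(n+1)^2$ states are necessary, even for one sinusoid and a regulator equipped with a clock. For almost every such plant that is open-loop stable and unsaturated in steady state, this number suffices, with global exponential convergence. The steady state of the regulator then determines the plant, locally and up to coordinates. We give the exact number for every relative degree, under perturbations that preserve it, and apply the method to a heat exchanger with uncertain fouling.

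## 1 Introduction

A heat exchanger actuated through a flow rate is a bilinear system with a bounded input. Ripa, Astolfi, Hamroun and Regruto [1] regulate stable systems of this kind to constant references. One of their regulators is a single integrator, whatever the order of the plant. They propose robust regulation of bilinear systems with periodic references as the next problem, and suggest infinite-dimensional internal models for it.

For a stable non-resonant linear plant, one integrator and one oscillator per frequency suffice, whatever the plant order [2], [3]. Nonlinear designs use a finite-dimensional generator of the steady-state input. It is either postulated [4], [5], derived from polynomial steady states [6], or constructed with a continuous output map under a minimum-phase assumption [7].

Under unstructured $C^0$ perturbations, smooth finite-dimensional regulators can fail altogether [8]. One can then cancel finitely many harmonics of the error [9] or, for minimum-phase plants, use infinitely many oscillators [10]. An obstruction to finite-dimensional linear internal models for time-varying linear plants is given in [11]. The closest work on controller order is [12], which constructs minimal-order regulators from a given generator of the steady-state input. These results leave open how large that generator must be when the matrices of a bilinear plant are uncertain.

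We compute this size exactly. For relative degree one it is $(n+1)^2$, the number of parameters of the plant modulo coordinates. Thus a robust regulator must contain a model of the plant as soon as the reference oscillates.

The main step is to prove that the one periodic input producing the prescribed output locally identifies a generic plant of relative degree one. This differs from the identifiability problem in [13], which uses families of chosen inputs. Here there is a single trajectory, and its input depends on the unknown plant. We reduce the question to rational solutions of a Fuchsian differential equation.

Section 2 states the results and Section 3 proves them. Section 4 treats the heat exchanger, and Section 5 discusses what remains open.

**Notation.** Time is scaled so that "periodic" means $2\pi$-periodic. The mean over a period is $\langle\cdot\rangle$, and Gram matrices refer to the product $\langle fg\rangle$. We write $[P,S]=PS-SP$. Null sets are Lebesgue null sets.

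## 2 Robust periodic regulation

### 2.1 Problem statement

The plant is
$$\dot x=Ax+(Bx+b)\operatorname{sat}(u)+E,\qquad y=Cx,\qquad e=y-r(t),\tag{1}$$
where $x\in\mathbb R^n$ and $\operatorname{sat}$ is the projection onto $[\underline u,\overline u]$. The reference is $r=r_0+a\,r_1(t)$. Here $r_1$ is a real periodic trigonometric polynomial with zero mean and exactly $h\ge1$ positive frequencies, the largest being $\nu$.

Fix the relative degree $\rho\in\{1,\dots,n\}$ and put $m=n-\rho$. We consider plants for which $CA^lB=0$ and $CA^lb=0$ for $0\le l\le\rho-2$, and the rows $C,\dots,CA^{\rho-1}$ are independent. For $\rho=1$, this allows all small perturbations of $A,B,b,E,C$.

The derivatives $y,\dots,y^{(\rho-1)}$ are affine functions of $x$. Completing them with $m$ fixed linear forms $\eta$, and omitting the saturation, gives
$$\begin{aligned}y^{(\rho)}&=(c_0+uc_1)Y+(\alpha+u\beta)\eta,\\ \dot\eta&=(G_0+uG_1)Y+(M+uN)\eta,\end{aligned}\qquad Y=(1,y,\dots,y^{(\rho-1)})^\top.\tag{2}$$
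Let $\theta$ collect the coefficients of (2). Locally, $\theta$ and the coordinate map can be varied independently, and together they parametrize the class. Since a regulator does not see the coordinates, we identify a plant with $\theta$ and use the coordinates of (2).

A *steady state* is a periodic solution $(x,u)$ of (2) with $y=r$. Along it, set $F=A+uB$ and $g=Bx+b$. We call it *regular*, or non-resonant, if $CA^{\rho-1}g=c_1Y+\beta\eta$ never vanishes and
$$\dot\xi=F\xi+gv,\qquad C\xi=0$$
has no nonzero periodic solution $(\xi,v)$.

Near a regular steady state, the first line of (2) can be solved for $u$. This leaves an analytic periodic equation for $\eta$ whose linearization has no Floquet multiplier $1$. By the implicit function theorem, the steady state has a locally unique continuation, analytic in $(t,\theta,a)$. At fixed $a$ we denote it by $(x_\theta,u_\theta)$.

**Assumption 1.** The nominal plant $\theta^\circ$ has a steady state for a given amplitude $a\ne0$, such that:

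- **(a)** its input lies in $(\underline u,\overline u)$ and $\dot\xi=F(t)\xi$ is exponentially stable;
- **(b)** it is the endpoint of a continuous path of regular steady states that starts from a constant one with zero amplitude. Both $\theta$ and $a$ may vary along the path.

Assumption 1 holds for all small $a\neq0$ around an unsaturated equilibrium with output $r_0$ at which $F$ is Hurwitz and
$$CA^{\rho-1}g\ne0,\qquad C(\mathrm ikI-F)^{-1}g\ne0\quad(k\in\mathbb Z).\tag{3}$$
The case $k=0$ is the DC-gain condition of [1]. The plant need not be minimum phase.

A *regulator of order $n_z$* is a system
$$\dot z=\Sigma(t,z,e),\qquad u=\phi(t,z,e),\qquad z\in\mathbb R^{n_z},\tag{4}$$
with $\Sigma,\phi$ continuous, periodic in $t$, and locally Lipschitz in $(z,e)$ uniformly in $t$. It may therefore use $r$, $y$ and any periodic feedforward signal. It *regulates* $\theta$ if at least one closed-loop solution is bounded on $[0,\infty)$ and satisfies $x(t)-x_\theta(t)\to0$.

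### 2.2 Necessary order

Let $\iota=0$ if $\rho<2h$ and $\iota=1$ otherwise. Define
$$j=1+\min\{\rho,2h\},\qquad d=(m+2)(m+j)-\iota(m+1),\qquad d^+=d+1-\iota.\tag{5}$$
Let $\mathcal T_\theta$ be the span of the partial derivatives of $u_\theta$ with respect to $\theta$, and let $\mathcal T_\theta^+=\mathcal T_\theta+\mathbb R\dot u_\theta$. Below, $\mathcal O$ is a sufficiently small open ball around $\theta^\circ$.

**Proposition 1.** *Under Assumption 1(b), $\dim\mathcal T_\theta\le d$ and $\dim\mathcal T^+_\theta\le d^+$ on $\mathcal O$. Both are equalities outside the zero set of a nonzero analytic function.*

*Proof.* See Section 3.2.

**Theorem 1.** *Under Assumption 1(b), a regulator of order less than $d$ regulates only a null set of plants in $\mathcal O$. The same holds for a time-invariant regulator of order less than $d^+$.*

*Proof.* See Section 3.3.

The nominal plant need not be generic, and may even be linear. The bound therefore applies to the classical problem of structurally stable regulation [4].

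**Corollary 1.** *Let $\theta^\circ$ have a regular constant steady state $(x_0,u_0)$ for $a=0$, with $\underline u<u_0<\overline u$. Suppose a time-invariant $C^1$ regulator makes $(x_0,z_0)$ an equilibrium with Hurwitz linearization, and gives $e\to0$ for all $(\theta,a,x(0),z(0))$ near $(\theta^\circ,0,x_0,z_0)$. Then its order is at least $d^+$.*

*Proof.* For $(\theta,a)$ near $(\theta^\circ,0)$, the equilibrium continues to a periodic solution. Its error is periodic and tends to zero, so it vanishes. By local uniqueness, its plant component is $x_\theta$. Fix a small $a\ne0$ and apply Theorem 1. ∎

### 2.3 Integral feedback of least order

The bound is attained by $d$ integrators of the demodulated error:
$$\dot z=-k_i\big(\Psi(t)e+z-\sigma(z)\big),\qquad u=U(t,\sigma(z)),\qquad z\in\mathbb R^d.\tag{6}$$
Here $\sigma$ is the projection onto the ball $|z|\le\varrho$. The function $U(\cdot,z)$ is the steady-state input of a plant parametrized by $z$, and $\Psi$ is given in (12) below.

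**Theorem 2.** *Under Assumption 1, the following hold for every $\theta^*$ in an open subset of $\mathcal O$ of full measure.*

- **(a)** *For small $k_i,\varrho>0$ and all $\theta$ close enough to $\theta^*$, the closed loop (1), (6) has a globally exponentially stable periodic solution with $x=x_\theta$, and hence $e=0$.*
- **(b)** *A time-invariant regulator of order $d^+$ achieves the same with local exponential stability.*
- **(c)** *If $\rho<2h$, in particular if $\rho=1$, two plants near $\theta^*$ with the same steady-state input differ only by an affine change of state coordinates.*

*Proof.* See Section 3.4.

The proof of Theorem 1 shows that, along a regulating solution, every limit point of $z(2\pi l)$ determines $u_\theta$. In case (c), the state of any regulator that regulates $\theta$ therefore identifies it, up to coordinates, among the plants near $\theta^*$.

**Remark 1.** The proofs of the first statement of Theorem 1 and of Theorem 2(a) apply unchanged to any analytic subfamily parametrized by a ball. One replaces $d$ by the largest rank of the map from parameters to steady-state inputs. The regulator (6) works at every point where that rank is attained.

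### 2.4 Illustration

For a scalar plant with $C=1$,
$$u_\theta=\frac{\dot r-Ar-E}{Br+b}.$$
If $r$ is constant, the regulator must store one number. If $r=a\cos t$, this function generically determines all four coefficients, and $d=4$. Formula (5) gives in particular:

| Relative degree | Frequencies | $d$ | $d^+$ |
|---|---|---|---|
| $1$ | $h\ge1$ | $(n+1)^2$ | $(n+1)^2+1$ |
| $2$ | $h=1$ | $n^2+1$ | $n^2+1$ |
| $2$ | $h\ge2$ | $n^2+n$ | $n^2+n+1$ |

## 3 Proofs

Replacing $y$ by $y-r_0$ is an invertible linear change of $\theta$, so we take $r_0=0$. For $a\ne0$, put
$$\mathcal J=\operatorname{span}\{1,r,\dots,r^{(\rho-1)}\}.$$
The minimal constant-coefficient differential equation of $r_1$ has order $2h$ and nonzero characteristic roots. Hence $\dim\mathcal J=j$, and $r^{(\rho)}\in\mathcal J$ exactly when $\iota=1$.

### 3.1 Results on Fuchsian systems

Let $w=e^{\mathrm it}$ and $\mathbb K=\mathbb C(w)$. We regard $\mathbb K$ as a subfield of the functions of $t$ meromorphic near the real axis, and call its elements *rational*. Let $\mathcal L$ be the Laurent polynomials with exponents in $[-\nu,\nu]$. Set
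$$q=1+r^{(\rho-1)}\in\mathcal J,\qquad \kappa=\dot q/q,\qquad W=\mathcal J+\kappa\mathcal J.$$
A subscript $\mathbb C$ denotes complexification.

For all small $a\neq0$, the function $q$ is positive for real $t$ and has $2\nu$ simple zeros in $\mathbb C\setminus\{0\}$. Indeed, a multiple zero would make $-1/a$ one of the finitely many critical values of $r_1^{(\rho-1)}$. Fix such an amplitude. Since $\kappa$ has a pole at each zero of $q$, counting roots gives
$$f\in\mathcal L\ \text{ and }\ \kappa f\in\mathcal L\quad\Longrightarrow\quad f\in\mathbb Cq.\tag{7}$$
Thus $f_0+\kappa f_1=0$ with $f_0,f_1\in\mathcal J$ forces $(f_0,f_1)$ to be a multiple of $(-r^{(\rho)},q)$. It follows that
$$\dim W=2j-\iota.\tag{8}$$

For $m\geq1$, let $P=M+\kappa N$. The form
$$P\,dt=M\frac{dw}{\mathrm iw}+N\frac{dq}{q}$$
has at most simple poles on the Riemann sphere. Its $2\nu+2$ residues are $N$ at each zero of $q$, $-X$ at $0$, and $-X'$ at $\infty$, where $X=\nu N+\mathrm iM$ and $X'=\nu N-\mathrm iM$.

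**Lemma 1.** *There are real matrices $M,N$, independent of $a$, such that:*

1. *all eigenvalues of $M,N,X,X'$ have modulus in $(0,1/2)$;*
2. *for $0<k<m$, no sum obtained by selecting $k$ of the $m$ eigenvalues of each residue is an integer.*

*Proof.* The product of all the sums in item 2 is symmetric in each of the spectra of $N,X,X'$. It is therefore a polynomial in the entries of $M,N$. We show that it is nonzero, allowing complex entries.

Take any lists $(x_l),(x'_l),(n_l)$ with $\sum(x_l+x'_l)=2\nu\sum n_l$. A complex matrix with prescribed diagonal and eigenvalues exists whenever their sums agree [14]. Choose one with diagonal $(x_l+x_l')$ and eigenvalues $(2\nu n_l)$. Split it as $X+X'$, with $X$ upper triangular, $X'$ lower triangular, and diagonals $(x_l)$ and $(x_l')$. Then $N=(X+X')/2\nu$ and $M=(X-X')/2\mathrm i$ realize the three spectra.

Each sum in item 2 contains some of the $x_l$ and omits others. So it does not vanish identically on this hyperplane of lists, and the polynomial is nonzero. Choose a real point where it and the four determinants are nonzero, and multiply $(M,N)$ by a small positive number. ∎

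Fix these matrices. Part (c) of the next lemma is the classical irreducibility criterion for Fuchsian systems with generic eigenvalues; see [15].

**Lemma 2.**

- **(a)** *If $s\in\mathbb K^m$ and $\dot s-Ps\in W_{\mathbb C}^m$, then $s\in\mathcal J_{\mathbb C}^m$.*
- **(b)** *If $S\in\mathbb K^{m\times m}$ and $\dot S-[P,S]=M'+\kappa N'$ with $M',N'$ constant, then $S$ is constant.*
- **(c)** *No nonzero proper subspace of $\mathbb K^{1\times m}$ is invariant under $\nabla\ell=\dot\ell+\ell P$.*

*Proof.* Suppose $s$ has a pole of order $l\ge1$, with leading coefficient $s_*$, at a point where $P\,dt$ has residue $R$, possibly zero. Then $(\dot s-Ps)dt$ has a pole of order exactly $l+1$, because $(lI+R)s_*\ne0$.

(a) For $c\in W_{\mathbb C}$, the poles of $c\,dt$ have order at most $\nu+1$ at $0$ and $\infty$, and at most one elsewhere. Hence $s\in\mathcal L^m$. Write $\dot s-Ps=f_0+\kappa f_1$ with $f_0,f_1\in\mathcal J_{\mathbb C}^m$. Then
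$$\kappa(Ns+f_1)=\dot s-Ms-f_0\in\mathcal L^m.$$
By (7), $Ns+f_1\in q\,\mathbb C^m$. Since $N$ is invertible, the claim follows.

(b) The eigenvalues of $S\mapsto[R,S]$ have modulus less than one, so the same observation on poles applies. The form $(M'+\kappa N')dt$ has at most simple poles. Thus $S$ has no pole on the sphere.

(c) Suppose an invariant subspace has dimension $k$, with $0<k<m$, and let $\omega$ be the exterior product of a basis. Then
$$\dot\omega+\omega P^{[k]}=f\omega$$
for some $f\in\mathbb K$, where $P^{[k]}$ is the action of $P$ as a derivation on the $k$th exterior power. In a local coordinate $\tau$ at any point, write $\omega=\tau^l\omega_0$ with $l\in\mathbb Z$, $\omega_0$ holomorphic and $\omega_0(0)\ne0$. The equation shows that $f\,dt$ has at most a simple pole. Its residue is $l$ plus a sum of $k$ eigenvalues of $R$. The residues of $f\,dt$ add up to zero, which contradicts Lemma 1. ∎

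### 3.2 Proof of Proposition 1

**Step 1: upper bounds.** In this step only, $q$ denotes an arbitrary element of $\mathcal J$. With $y=r$, equations (2) become
$$p=uq+(\alpha+u\beta)\eta,\qquad\dot\eta=f_0+uf_1+(M+uN)\eta,\tag{9}$$
where $p\in r^{(\rho)}+\mathcal J$, $q\in\mathcal J$ and $f_0,f_1\in\mathcal J^m$. The data of (9) form an affine space of dimension $2(m+1)(m+j)$, onto which $\theta$ maps affinely.

Consider the tuples $(S,s,\gamma,\epsilon)\in\mathbb R^{m\times m}\times\mathcal J^m\times\mathbb R^m\times\mathbb R$ satisfying
$$\dot s-\gamma r^{(\rho)}\in\mathcal J^m,\qquad\epsilon r^{(\rho)}\in\mathcal J.$$
If $\iota=0$, then $s$ determines $\gamma$, and $\epsilon=0$. If $\iota=1$, there is no constraint. The tuples thus form a space of dimension $m(m+j)+\iota(m+1)$. To each one, associate the following variation of the data:
$$\begin{aligned}
\delta p&=\epsilon p+\alpha s,&\delta q&=\epsilon q-\beta s,\\
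\delta\alpha&=\epsilon\alpha-\alpha S,&\delta\beta&=\epsilon\beta-\beta S,\\
\delta M&=[S,M]+\gamma\alpha,&\delta N&=[S,N]+\gamma\beta,\\
\delta f_0&=Sf_0+\dot s-\gamma p-Ms,\quad&\delta f_1&=Sf_1+\gamma q-Ns.
\end{aligned}\tag{10}$$
Substitution shows that $(\delta\eta,\delta u)=(S\eta+s,0)$ solves the linearization of (9). By regularity, it is the derivative of the steady state.

The linear map (10) is injective when $\alpha=0$, $p\ne0$, $(M,\beta)$ is observable and $N$ is invertible. Indeed, a zero variation then gives successively $\epsilon=0$, $S=0$, $\gamma=0$ and $s=0$. The map depends polynomially on the data, so it is injective outside a proper algebraic set. There,
$$\dim\mathcal T_\theta\le2(m+1)(m+j)-m(m+j)-\iota(m+1)=d.$$
Lower semicontinuity of rank extends this bound to every $\theta$.

If $\iota=1$, time shifts preserve $\mathcal J$ and hence the space of data, so $\dot u_\theta\in\mathcal T_\theta$. Thus $\dim\mathcal T_\theta^+\le d^+$ in both cases.

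**Step 2: one plant attaining the bounds.** Return to the notation of Section 3.1. If $m=0$, omit everything that concerns $\eta$.

The matrix $M$ has no eigenvalue in $\mathrm i\mathbb Z$. Take $a>0$ so small that $\dot\eta=P\eta$ has no Floquet multiplier $1$ for any amplitude in $[0,a]$. By (8), $\dim W>\dim\mathcal J$. We can therefore choose $G_0,G_1$ so that
$$c=(G_0+\kappa G_1)Y\in W^m$$
is not of the form $\dot s-Ps$ with $s\in\mathcal J^m$. Fix $(\alpha,\beta)\ne0$ and consider the plants
$$\begin{aligned}y^{(\rho)}&=(1+y^{(\rho-1)})u+\varepsilon(\alpha+u\beta)\eta,\\\dot\eta&=(G_0+uG_1)Y+(M+uN)\eta.\end{aligned}\tag{11}$$

For $\varepsilon=0$, the steady-state input is $\kappa$, and $\eta$ is the periodic solution of $\dot\eta=P\eta+c$. From now on $\eta$ denotes this solution. Decreasing the amplitude to zero gives a path of regular steady states. Hence Assumption 1(b) holds for $\varepsilon=0$, and also for small $\varepsilon$.

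Put $\ell_0=\alpha+\kappa\beta\ne0$. The steady-state input has the analytic expansion
$$u=\kappa-\varepsilon\,\ell_0\eta/q+O(\varepsilon^2).$$
As $\varepsilon\to0$, its derivatives with respect to $c_0,c_1$ converge to functions spanning $W/q$. Its derivatives with respect to $M,N,G_0,G_1,\alpha,\beta$ in (11), divided by $\varepsilon$, converge to the functions $-\delta(\ell_0\eta)/q$. The corresponding variations $(\delta M,\delta N,\delta c,\delta\alpha,\delta\beta)$, with $\delta c\in W^m$, form a space of dimension
$$2m^2+m(2j-\iota)+2m.$$

*We claim that the variations for which $\delta(\ell_0\eta)$ is rational form a subspace of dimension at most $m^2+mj$.*

First, the subspace $\{\ell:\ell\eta\in\mathbb K\}$ is $\nabla$-invariant. If it were the whole space, $\eta$ would be rational. Lemma 2(a) would then give $\eta\in\mathcal J^m$, contrary to the choice of $c$. By Lemma 2(c) the subspace is zero. Thus $1,\eta_1,\dots,\eta_m$ are independent over $\mathbb K$. Their span $\mathcal E$ is closed under differentiation.

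Now suppose $\ell_0\,\delta\eta+\delta\ell_0\,\eta$ is rational. The identity
$$\frac d{dt}(\ell\,\delta\eta)=(\nabla\ell)\,\delta\eta+\ell(\delta P\,\eta+\delta c)$$
shows that $\{\ell:\ell\,\delta\eta\in\mathcal E\}$ is $\nabla$-invariant. It contains $\ell_0$, so it is the whole space. Hence $\delta\eta=S\eta+s$ for unique rational $S,s$, which are real for real $t$ by uniqueness. Comparing coefficients of $1,\eta_1,\dots,\eta_m$ yields
$$\dot S-[P,S]=\delta M+\kappa\,\delta N,\qquad\dot s-Ps=\delta c-Sc,\qquad\delta\alpha+\kappa\,\delta\beta=-\ell_0S.$$
Lemma 2(b) makes $S$ constant, and Lemma 2(a) then gives $s\in\mathcal J^m$. Since $1$ and $\kappa$ are independent over $\mathbb R$, the pair $(S,s)$ determines the variation. This proves the claim.

The space $W/q$ consists of rational functions, and linear independence persists under small perturbations. For small $\varepsilon\ne0$, therefore,
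$$\dim\mathcal T\ge(2j-\iota)+\big(m^2+m(j-\iota)+2m\big)=d.$$

Finally, $\dot u\to\dot\kappa$, and $q\dot\kappa=\ddot q-\kappa\dot q$ is rational. If it belongs to $W$, then (7) gives $\dot q=r^{(\rho)}\in\mathcal J$. So when $\iota=0$, it adds one dimension. In both cases $\dim\mathcal T^+\ge d^+$.

**Step 3: continuation.** The regular steady states form an analytic manifold with local coordinates $(\theta,a)$. Take the sum of the principal minors of order $d$ of the Gram matrix of the derivatives $\partial_\theta u$. Multiply it by the corresponding sum of order $d^+$ for $(\partial_\theta u,\dot u)$, and call the product $\Delta$.

This analytic function is nonzero exactly when $\dim\mathcal T\ge d$ and $\dim\mathcal T^+\ge d^+$. By Step 2 and the identity theorem, $\Delta$ is not identically zero near one particular regular constant steady state. We show that the same is true near every other one.

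Near such a point, the steady states with $a=0$ are constant, by uniqueness and invariance under time shifts. Denote their values by $(\eta_0,u_0)$. Subtracting these from $(\eta,u)$ gives a plant $\tilde\theta$ in the fixed linear subspace where the first columns of $c_0$ and $G_0$ vanish. The map $\theta\mapsto(\eta_0,u_0,\tilde\theta)$ is an analytic change of coordinates, with polynomial inverse. The shifted steady state satisfies
$$\dot\xi=F\xi+(B\xi+g)v,\qquad C\xi=ar_1,$$
where $F,B,g$ are affine in $\tilde\theta$. Its expansion $(\xi,v)=\sum_{l\ge1}a^l(\xi_l,v_l)$ obeys
$$\dot\xi_l-F\xi_l-gv_l=\sum_{k=1}^{l-1}B\xi_kv_{l-k},\qquad C\xi_1=r_1,\qquad C\xi_l=0\quad(l>1).$$

By induction, $\xi_l$ and $v_l$ are trigonometric polynomials. Their coefficients are found by inverting finitely many of the matrices
$$\begin{pmatrix}\mathrm ikI-F&-g\\C&0\end{pmatrix},\qquad k\in\mathbb Z,$$
which are invertible by regularity. These coefficients are rational functions of $\tilde\theta$, and they are the same functions at every base point.

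Computing $\Delta$ in the new coordinates does not change its zero set. It gives a series $\sum_la^l\Delta_l(\tilde\theta)$ whose rational coefficients are again independent of the base point. Some $\Delta_l$ is nonzero by Step 2, so it vanishes on no open set. Hence $\Delta$ is not identically zero near any regular constant steady state. By Assumption 1(b), it is not identically zero near the nominal one either.

It remains to fix the amplitude. Rescaling $y$ changes $\theta$ by an invertible linear map and rescales $a$, while preserving $u$ and both dimensions. If $\Delta$ vanished for all $\theta$ near $\theta^\circ$ at the given $a\ne0$, it would therefore vanish on a full neighbourhood. This is impossible. ∎

### 3.3 Proof of Theorem 1

Let $\mathcal I\subset C[0,2\pi]$ consist of the functions $\operatorname{sat}\phi(t,z(t),0)$, where $z$ solves $\dot z=\Sigma(t,z,0)$ on $[0,2\pi]$. This set is a locally Lipschitz image of an open subset of $\mathbb R^{n_z}$. Hence $\Lambda\mathcal I$ is null for every bounded linear map $\Lambda:C[0,2\pi]\to\mathbb R^k$ with $k>n_z$.

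Suppose $\theta$ is regulated. Along a subsequence, the translates of the bounded solution by $2\pi l$ converge locally uniformly to a closed-loop solution $(x_\theta,z)$ with $e=0$. The plant equation gives
$$g(t)\big(\operatorname{sat}\phi(t,z(t),0)-u_\theta(t)\big)=0.$$
Since $g(t)\ne0$, we obtain $u_\theta\in\mathcal I$.

Near a point where $\dim\mathcal T_\theta=d$, choose $\Lambda$ so that $\theta\mapsto\Lambda u_\theta\in\mathbb R^d$ is a submersion. If $n_z<d$, the regulated plants in this neighbourhood lie in the preimage of a null set, which is null. By Proposition 1, countably many such neighbourhoods cover almost all of $\mathcal O$.

For a time-invariant regulator, $u_\theta(\cdot+\tau)\in\mathcal I$ for every $\tau\ge0$ as well. Apply the same argument to $(\theta,\tau)\mapsto u_\theta(\cdot+\tau)$, whose generic rank is $d^+$, and use Fubini's theorem. ∎

### 3.4 Proof of Theorem 2

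Choose $\theta^*$ where equality holds in Proposition 1 and (10) is injective. Such points form an open set of full measure. Let $F,g$ refer to the steady state of $\theta^*$.

**(a)** Choose a matrix $K$ with $d$ columns such that, for
$$U(t,z)=u_{\theta^*+Kz}(t),\qquad\Gamma(t)=\partial_zU(t,0),$$
the entries of the row $\Gamma$ form a basis of $\mathcal T_{\theta^*}$.

Take $\Lambda$ as in Section 3.3. Near $\theta^*$, the differentials of $u_\theta$ and $\Lambda u_\theta$ have the same kernel, since both have rank $d$. Thus $u_\theta$ is constant on the local fibres of $\Lambda u_\theta$, and each fibre meets the slice $\theta^*+K\mathbb R^d$. It follows that $u_\theta=U(\cdot,z_\theta)$, with $z_\theta\to0$ as $\theta\to\theta^*$.

Let $\Pi$ be the periodic solution of $\dot\Pi=F\Pi+g\Gamma$. By regularity, the entries of $C\Pi$ are independent. Define
$$\Psi=\big\langle(C\Pi)^\top C\Pi\big\rangle^{-1}(C\Pi)^\top,\qquad\text{so that}\quad\langle\Psi C\Pi\rangle=I.\tag{12}$$

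To prove stability, we combine averaging with the forwarding change of coordinates used in [1], [16]. Exponential stability of $F$ provides periodic solutions $H$ and $Q\succ0$ of
$$\dot H+HF=\Psi C,\qquad\dot Q+QF+F^\top Q=-2I.$$
Averaging the derivative of $H\Pi$ gives $\langle Hg\Gamma\rangle=-I$. So there is a periodic matrix $R$ with $\dot R=I+Hg\Gamma$.

Take $\varrho$ so small that $U(t,z)\in(\underline u,\overline u)$ for $|z|\le\varrho$. Consider plants with $|\theta-\theta^*|\le\varrho$ and $|z_\theta|\le\varrho$. Put
$$\xi=x-x_\theta,\qquad\zeta=z-z_\theta,\qquad\hat\zeta=\sigma(z)-z_\theta.$$
Since $\sigma$ is nonexpansive, $|\hat\zeta|\le|\zeta|$, and $|\dot{\hat\zeta}|\le|\dot\zeta|$ almost everywhere. The exact equation $\dot\xi=(A+uB)\xi+(Bx_\theta+b)(u-u_\theta)$ gives
$$\dot\xi=F\xi+g\Gamma\hat\zeta+O(\varrho)(|\xi|+|\zeta|),\qquad\dot\zeta=-k_i(\Psi C\xi+\zeta-\hat\zeta).\tag{13}$$
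These estimates hold for all states, with constants independent of small $k_i$ and $\varrho$.

Set $\chi=\zeta+k_iH\xi-k_iR\hat\zeta$. For small $k_i$, we have $\zeta=\chi+O(k_i)(|\xi|+|\chi|)$. On differentiating $\chi$, the terms in $\Psi C\xi$ and $(I+Hg\Gamma)\hat\zeta$ cancel. This leaves, almost everywhere,
$$\dot\chi=-k_i\chi+k_i\,O(k_i+\varrho)(|\xi|+|\chi|).$$

Let $c_*>\max_t|Qg\Gamma|$ and $V=|\chi|^2+k_ic_*^{-2}\xi^\top Q\xi$. Young's inequality gives
$$\dot V\le-k_i\big(|\chi|^2+c_*^{-2}|\xi|^2\big)+k_i\,O(k_i+\varrho)\big(|\xi|^2+|\chi|^2\big).$$
For small $k_i+\varrho$, the function $V$ decays exponentially. It is bounded above and below by positive multiples of $|\xi|^2+|\zeta|^2$. Hence $(x_\theta,z_\theta)$ is globally exponentially stable.

**(b)** We have $\dot u_{\theta^*}\ne0$, because a stable plant with constant input has a constant periodic response. Now choose $K$ with $d^+-1$ columns so that the entries of $\Gamma=(\partial_zU,\partial_tU)|_{z=0}$ form a basis of $\mathcal T^+_{\theta^*}$. The fibre argument, applied to $u_\theta(\cdot+\tau)$, gives $u_\theta=U(\cdot+\tau_\theta,z_\theta)$ with $(\tau_\theta,z_\theta)\to0$ as $\theta\to\theta^*$.

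Define $\Psi$ by (12) and use the regulator
$$\begin{pmatrix}\dot z\\\dot\varphi\end{pmatrix}=\begin{pmatrix}0\\1\end{pmatrix}-k_i\Psi(\varphi)e,\qquad u=U(\varphi,z),\qquad\varphi\in\mathbb R/2\pi\mathbb Z.$$
Its state space is a small ball times a circle. This embeds as an open subset of $\mathbb R^{d^+}$, and a cutoff gives the form (4).

The closed loop has the periodic solution $(x_\theta,z_\theta,t+\tau_\theta)$. At $\theta^*$, its linearization is (13) with $\hat\zeta=\zeta$ and no remainder. It is therefore exponentially stable for small $k_i$. Continuity of the Floquet multipliers extends this to nearby plants.

**(c)** If $\iota=0$, the data of (9) are in bijection with $\theta$. The variations (10) are then the infinitesimal changes of coordinates $\eta\mapsto T\eta+T'Y$. They span a space of dimension $m(m+j)$, which is also the dimension of the fibres of $\theta\mapsto u_\theta$. Each equivalence class of plants therefore meets a local fibre in a relatively open set. The local fibres are connected, so each lies in a single class. ∎

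## 4 Periodic temperature regulation of the counter-current heat exchanger

### 4.1 Modelling

We take the model of [1] with $n_c$ compartments per stream. To represent nonuniform fouling, each compartment has its own heat transfer coefficient $\lambda_l>0$. After absorbing the density and specific heat into the constants, the equations are
$$\begin{aligned}V\dot T_l&=\lambda_l(\overline T_l-T_l)+\operatorname{sat}(u)(T_{l-1}-T_l),\\\overline V\,\dot{\overline T}_l&=\lambda_l(T_l-\overline T_l)+\overline q\,(\overline T_{l+1}-\overline T_l),\end{aligned}\qquad l=1,\dots,n_c.\tag{14}$$
Here $V,\overline V,\overline q>0$ and $0\le\underline u<\overline u$. The inlet temperatures $T_0=T_{\rm in}$ and $\overline T_{n_c+1}=\overline T_{\rm in}$ are distinct constants. The output is $y=\overline T_1$, so $n=2n_c$ and $\rho=2$.

### 4.2 Verification of the assumptions and least order

**Theorem 3.** *Fix any positive nominal coefficients $\lambda_l$. For all but countably many $u_0\in(\underline u,\overline u)$, the following holds, with $r_0$ the equilibrium output for $u_0$ and $a\ne0$ small enough. Assumption 1 is satisfied, and the least order of a regulator that regulates all nearby vectors $(\lambda_1,\dots,\lambda_{n_c})$ is exactly $n_c$. It is attained by (6), with global exponential stability.*

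*Proof.* With zero inlet temperatures and $u\ge0$, the derivative of $\sum_l(VT_l^2+\overline V\,\overline T_l^2)$ is at most
$$-2\sum_l\lambda_l(T_l-\overline T_l)^2-\overline q\sum_l(\overline T_{l+1}-\overline T_l)^2.$$
This is negative definite, so $A+u_0B$ is Hurwitz for all $u_0\ge0$. This is the energy argument of [1].

We first analyse the unsaturated equations at the auxiliary value $u_0=0$. Measure temperatures from $\overline T_{\rm in}$, so that the equilibrium is zero and $T_0\ne0$. With $u=0$, forcing terms $(f,\overline f)$ in compartment $l$ produce, in the Laplace domain,
$$T_l=\frac{(\overline Vs+\lambda_l+\overline q)f+\lambda_l\overline f}{D_l(s)},\qquad\overline T_l=\frac{\lambda_lf+(Vs+\lambda_l)\overline f}{D_l(s)}.\tag{15}$$
Here $\overline f$ includes $\overline q\,\overline T_{l+1}$, and $D_l=(Vs+\lambda_l)(\overline Vs+\lambda_l+\overline q)-\lambda_l^2$ is a Hurwitz polynomial.

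The linearized transfer function from $u$ to $y$ is $\lambda_1T_0/D_1(s)$, so (3) holds at $u_0=0$. Each quantity in (3) is rational in $u_0$. Hence (3) holds for all but countably many $u_0$, which gives Assumption 1 for small $a\neq0$.

By Remark 1, it remains to show that the derivatives of the steady-state input with respect to the $\lambda_l$ are independent. It suffices to prove this for the sensitivities $\partial_{\lambda_l}y$ of the periodic output *at fixed input*. Indeed, a variation that leaves the steady-state input unchanged also leaves $y=r$ unchanged.

At $u_0=0$, the steady-state input is $av_1+O(a^2)$, where $v_1$ is a trigonometric polynomial of degree exactly $\nu$. The compartments $l,\dots,n_c$ form a stable subsystem driven only by $uT_{l-1}$. By induction, their temperatures are $O(a^l)$. By (15), the coefficients of $a^l$ in $T_l$ and in $\overline T_l-T_l$ have degree exactly $l\nu$, since neither $\overline Vs+\lambda_l+\overline q$ nor $\overline Vs+\overline q$ vanishes on the imaginary axis.

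Varying $\lambda_l$ applies the forcing $(f,-f)$, with $f=\overline T_l-T_l$, to compartment $l$. At leading order, the transfer function from $f$ to $y$ is
$$-\frac{Vs}{D_l(s)}\prod_{k<l}\frac{\overline q\,(Vs+\lambda_k)}{D_k(s)},$$
which is nonzero at $s=\mathrm il\nu$. Thus $\partial_{\lambda_l}y=a^ly_l+O(a^{l+1})$, where $y_l$ has degree exactly $l\nu$. These degrees are distinct, so the Gram determinant of the sensitivities is not identically zero in $a$.

As in Step 3 of Section 3.2, the Taylor coefficients of this determinant in $a$ are rational in $u_0$. One of them is nonzero at $u_0=0$. After excluding finitely many further values of $u_0$, the determinant is therefore nonzero for all small $a\ne0$. ∎

For the discretization $n_c=8$ used in [1], eight states are necessary and sufficient to track a small sinusoid under uncertain fouling. Robustness to all small matrix perturbations that preserve relative degree two requires at least $16^2+1=257$ states.

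## 5 Conclusion and perspectives

Under Assumption 1, formula (5) gives the least order of a locally Lipschitz regulator that robustly tracks a trigonometric reference, for almost every bilinear plant. The lower bound also holds at the exceptional plants. At fixed relative degree the order grows quadratically with that of the plant, and for relative degree one the regulator must encode the whole plant up to coordinates.

Two questions remain open. The path condition in Assumption 1(b) is used only for analytic continuation, and we do not know whether it can be removed. Also, Theorem 2(a) is global in the initial state but local in the parameters, so the least order for a prescribed large uncertainty set may be higher.
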